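# The Value of Inspection in Hierarchical Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Checking whether a trajectory succeeded is often much cheaper than labeling it with expert actions. Le et al. (2018) showed how to exploit this for finite policy classes, using the halving algorithm. We determine how many labels inspection saves for general classes. For a policy class of Natarajan dimension $d$, the minimax number of labeled episodes needed to reach failure probability $\varepsilon$, given polynomially many inspected episodes, is
$$d\cdot 2^{\sqrt{2\log_2(1/\varepsilon)}}$$
up to logarithmic factors. The upper bound is a reduction to supervised learning and holds in any stochastic environment. The lower bound holds for linear policies, and rules out the polylogarithmic rates known for problems with a unique correct answer. We then quantify the benefit of hierarchy. For fixed horizons, the label cost grows as a power of $\log(1/\varepsilon)$. Up to an additive constant, the exponent is the *sum* of the horizons of the two levels when subgoals are inspected, and at least their *product* when they are not.

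## 1 Introduction

Imitation learning needs about $d/\varepsilon$ expert trajectories to reach error $\varepsilon$ with a policy class of dimension $d$. Most of them show the learner something it can already do. Le et al. (2018) proposed to avoid this waste through *inspection*: a cheap pass/fail check of the task, or of a subtask, decides when the expensive labeler is called. Such checks are often automatic, as with a goal detector or a unit test.

Their analysis bounds the number of labeled episodes by the logarithm of the size of the policy class. It leaves three issues open. It does not cover infinite classes, even linear ones. It takes a vote over the whole class, whereas practical algorithms call a supervised learner. Finally, it compares hierarchical and flat learning through two upper bounds.

This paper asks: *for a general policy class, how much labeling can inspection replace, and how much more can a hierarchy of inspections replace?*

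The difficulty comes from a feature that Le et al. built into their model: a learner can pass inspection without agreeing with the expert. Failures therefore expose only some of its errors. Correcting a rarely harmful error may divert many successful episodes into unfamiliar states, where learning has to begin again.

We set up the problem in Section 3. In Section 4 we give an algorithm for arbitrary horizons and show that its label cost, $\widetilde O\big(d\,2^{\sqrt{2\log_2(1/\varepsilon)}}\big)$, is optimal up to logarithmic factors. This rate grows more slowly than every power of $1/\varepsilon$ and faster than every power of $\log(1/\varepsilon)$. Section 5 treats hierarchies. For finite classes, Le et al. obtained costs proportional to $H_{\rm hi}+H_{\rm lo}$ with hierarchy and $H_{\rm hi}H_{\rm lo}$ without it. We show that for general classes these two quantities appear in the exponent, and that the separation holds against every flat learner. All the lower bounds come from one family of tasks, described in Section 6.

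## 2 Related Work

**Imitation Learning.** Interactive labeling of the learner's own trajectories is the basis of DAgger (Ross et al., 2011). Without inspection, $\widetilde\Theta(d/\varepsilon)$ demonstrations are necessary and sufficient for a realizable deterministic expert (Foster et al., 2024; Joshi et al., 2025a; Li, 2026). Joshi et al. (2025b) study demonstrations for problems with many correct answers, but without a verifier. The halving argument of Le et al. (2018) extends to classes with a finite mistake bound (Littlestone, 1988), a condition that thresholds on the line already violate.

**Learning with a Verifier.** Random counterexamples can reduce sample complexity exponentially (Angluin and Dohrn, 2017; Gluch and Urbanke, 2021). These results sample from the entire region of disagreement with the target, which inspection does not reveal.

The closest work is that of Rajaraman et al. (2026a), who learn deterministic models from a verifier and $d\cdot\mathrm{polylog}(1/\varepsilon)$ demonstrations. Their theorem assumes a unique correct answer, and their predictor takes a vote over the final answers of several complete runs. An agent acting in an environment gets only one run. Theorem 2 shows that their rate is then unattainable. Rajaraman et al. (2026b) obtain a $2^{\widetilde O(\sqrt{\log H})}$ dependence on the horizon from queries to intermediate states. That bound concerns a different resource and remains linear in $1/\varepsilon$.

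**Techniques.** Recursive error reduction by sampling goes back to Schapire (1990) and Clarkson (1995). Abstaining when another consistent hypothesis disagrees is used by Goldwasser et al. (2020), and Goel et al. (2026) study abstention in imitation learning. We use abstention only inside the recursion, and the final controller always acts.

## 3 Hierarchical Formalism

An episode consists of $H$ decisions, $s_1,a_1,\dots,s_H,a_H,s_{H+1}$. States lie in a countable set $\mathcal S$ and actions in a finite set $\mathcal A$. Episodes are independent. The law of each state is unknown and may depend on the history of the episode.

Choosing a subgoal counts as a decision, and the state records the active subgoals. A meta-controller together with its subpolicies is therefore a single map $\pi:\mathcal S\to\mathcal A$.

The expert $\pi^\star$ belongs to a known class $\Pi$ of Natarajan dimension at most $d$, where $d\ge1$. For two actions this is the VC dimension, and it never exceeds $\log_2|\Pi|$. *Linear policies* $s\mapsto\arg\max_a\langle w,\phi(s,a)\rangle$, with $w\in\mathbb R^d$ and a fixed tie-breaking order, have Natarajan dimension at most $d$ (Shalev-Shwartz and Ben-David, 2014, Theorem 29.7).

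A *block* is a nonempty list of decisions followed by an inspection. A decision may open a further block, which is carried out before the list continues. The episode is the outermost block, and its shape is fixed and known. A decision is *pending* from the time it is made up to and including the inspection that ends its own list. The *width* $h$ is the largest number of decisions pending at once.

- A flat task has one block, so $h=H$.
- A two-level task has $H_{\rm hi}$ subgoal choices, each opening a block of $H_{\rm lo}$ actions, so $h=H_{\rm hi}+H_{\rm lo}$.
- With more levels, $h$ is the sum of their horizons.

The learner has two kinds of supervision.

- $\texttt{Inspect}$ returns *Pass* or *Fail* for a block, as a function of the history through the end of that block.
- $\texttt{Label}$ returns $\pi^\star(s)$ for a state $s$ that the learner has visited. It may be called during or after an episode, so it covers both demonstrations and corrections.

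**Assumption 1.** An inspection returns *Pass* whenever all earlier inspections in the episode return *Pass* and all pending decisions agree with $\pi^\star$.

For a flat task, this says that the expert succeeds. For two levels, it is the condition of Le et al. that correct subgoals, successfully executed, complete the task, together with the success of the expert's subpolicies along the way. Other trajectories may pass or fail arbitrarily. By induction, an episode that agrees with $\pi^\star$ throughout passes every inspection. Thus any task can be treated as flat by ignoring its inner inspections.

The learner outputs a *controller*, a program that chooses actions from the history without labels or inspections. Its *failure probability* is the probability that the outermost inspection fails.

The *label cost* is the number of training episodes in which any state is labeled. This corresponds to the cost of learning in Le et al. We bound the total number of episodes, their cost of monitoring, separately. Throughout, $\varepsilon,\delta\in(0,1/2]$, logarithms are in base 2, and
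$$L=\log(1/\varepsilon).$$

Our algorithms use two subroutines.

- $\texttt{Train}$ returns an arbitrary member of $\Pi$ consistent with all labels collected so far.
- $\texttt{Sample}(E,\eta)$ takes an event $E$ concerning an episode run in a specified way. It runs $\lceil\Lambda/\eta\rceil$ such episodes and labels every state of those in which $E$ occurs. The parameter $\Lambda$ is set in each theorem.

We say that a policy $\pi$ *objects* to a history if $\pi(s_t)\ne a_t$ for some pending decision in it.

## 4 Imitation Learning Guided by Inspection

In this section the task is flat. Labeling each failure and retraining can cost $\Omega(1/\varepsilon)$ labels even when $H=d=1$. To see this, take $\lfloor1/(2\varepsilon)\rfloor$ equally likely states, let action 0 be the only successful one, and let $\Pi$ contain the policies that play 1 on at most one state. Then $\texttt{Train}$ may choose a new wrong state every time.

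Algorithm 1 keeps its current controller and attaches a *rescue* to it. A policy trained on failed episodes predicts where the controller first leaves the expert's path. At that point, control passes to a new controller that is learned recursively.

The prediction may come too late, after the episode is already lost. The recursive call therefore also returns a set of *vetoes*. These are policies consistent with the data, and the rescue is declined if one of them objects to the history.

A *roll-in* $\rho$ is a controller that starts at the beginning of the episode and may *hand over* control at some state, before acting there. Put $\varepsilon_i=2^{-i(i+1)/2}$.

---

**Algorithm 1** $\texttt{Rescue}(j,\rho,W)$

*Input:* a level $j\ge0$, a roll-in $\rho$, and a bound $W$ on its handover probability.

1. Let $E_0$ be the event that $\rho$ hands over, in an episode that the expert then completes.
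2. Call $\texttt{Sample}\big(E_0,\,2^{-j}W/(2j+2)\big)$. Set $\pi_0\gets\texttt{Train}$ and $\sigma_0\gets\pi_0$.
3. For $i=1,\dots,j$:
   - (a) For $\rho$ followed by $\sigma_{i-1}$, let $E_i$ be the event that $\rho$ hands over, none of $\pi_1,\dots,\pi_{i-1}$ objects at the handover, and the episode fails.
   - (b) Call $\texttt{Sample}\big(E_i,\,\varepsilon_iW/(2i)\big)$. Set $\pi_i\gets\texttt{Train}$.
   - (c) Let $\rho_i$ run $\rho$ and then $\sigma_{i-1}$. It hands over at the first state where $\pi_i$ differs from the action that $\sigma_{i-1}$ is about to take.
   - (d) Set $(\sigma',Y')\gets\texttt{Rescue}(i-1,\rho_i,2^{-i-1}W)$.
   - (e) Let $\sigma_i$ run $\sigma_{i-1}$, except that where $\rho_i$ would hand over, it switches to $\sigma'$ provided no member of $Y'$ objects.
4. Return the controller $\sigma_j$ and the vetoes $\{\pi_1,\dots,\pi_j\}$.

---

The learner calls $\texttt{Rescue}(r,\rho,1)$, where $\rho$ hands over immediately and $r$ is the least nonnegative integer with $\varepsilon_r\le\varepsilon$.

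**Theoretical Analysis.** Raising the level from $j-1$ to $j$ divides the error by $2^j$ and roughly doubles the cost. Hence error $2^{-r^2/2}$ costs about $2^r$. All proofs are in Appendix A.

**Theorem 1.** *Let $\Lambda=C\big(d\log(dH|\mathcal A|/\varepsilon)+\log(1/\delta)\big)$ for a sufficiently large universal constant $C$. With probability at least $1-\delta$, Algorithm 1 returns a controller with failure probability at most $\varepsilon$, at label cost*
$$O\big(\Lambda\,L\,2^{\sqrt{2L}}\big).$$
*It runs $\Lambda\,2^{O(\sqrt L)}/\varepsilon$ episodes and calls $\texttt{Train}$ $O(2^{\sqrt{2L}})$ times.*

**Theorem 2.** *Let $\varepsilon\le1/32$, $H\ge\sqrt{2L}$, $d\ge3\sqrt{2L}$ and $T\ge1$. There is a class of linear policies with $d$ parameters and $4T+9$ actions for which the following holds. Suppose a learner runs at most $T$ episodes and has label cost at most*
$$\frac{d\,2^{\sqrt{2L}}}{3072\,L}.$$
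*Then on some flat task satisfying our assumptions, with probability at least $1/2$, its output has failure probability greater than $\varepsilon$.*

Theorem 2 allows randomized learners, unlimited computation and arbitrary output controllers. For $T$ polynomial in $d/\varepsilon$, the two bounds match up to logarithmic factors, including the constant $\sqrt2$ in the exponent. Some limit on $T$ is needed, since a learner with unlimited episodes could find successful behavior by trial and error.

**Two Actions.** In Theorem 2, each action can be spelled out in $\lceil\log|\mathcal A|\rceil$ binary steps. A label at an intermediate step is determined by the label of the original state. By the growth bound in Appendix A.1, the resulting class has VC dimension $O(d\log(d|\mathcal A|))$. The lower bound therefore holds with two actions, up to logarithmic factors.

**Imperfect Experts.** Suppose the expert fails with probability $p$. Run Algorithm 1, counting an episode as failed only if it fails and $\pi^\star$ objects to it. This modified inspection satisfies Assumption 1, and it can be evaluated by labeling the failures that would otherwise be sampled. Under any controller, a failure with no objection from $\pi^\star$ has probability at most $p$. So the output fails with probability at most $p+\varepsilon$, and the expected extra label cost is at most $p$ per episode.

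## 5 Hierarchically Guided Imitation Learning

Once a subtask has passed inspection, its actions never need to be reconsidered. Algorithm 2 uses this fact to branch only on pending decisions. For each decision it builds $R$ alternative continuations, each of which handles the histories left over by the earlier ones.

Let $R$ be the least positive integer with $2HR^h2^{-R}\le\varepsilon$. Then $R=O(\log(H/\varepsilon)+h\log(2h))$.

---

**Algorithm 2** $\texttt{Guide}(B,\rho)$

*Input:* the list $B$ of remaining decisions of a block, and a controller $\rho$ that runs the episode up to that point.

1. If $B$ is empty, then for $i=1,\dots,R$:
   - (a) Let $E_i$ be the event that, under $\rho$, all earlier inspections pass, none of $\pi_1,\dots,\pi_{i-1}$ objects, and the inspection of this block fails.
   - (b) Call $\texttt{Sample}(E_i,2^{-i})$. Set $\pi_i\gets\texttt{Train}$.

   Return the empty controller and the vetoes $\{\pi_1,\dots,\pi_R\}$.
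2. Otherwise, let $x$ denote the history produced by $\rho$, and $s$ its last state. For $i=1,\dots,R$:
   - (a) Let $E_i$ be the event that none of $\pi_1,\dots,\pi_{i-1}$ objects to $x$ and none of the alternatives $1,\dots,i-1$ accepts $x$.
   - (b) Call $\texttt{Sample}\big(E_i,2^{-i}/(2R+1)\big)$. Set $\pi_i\gets\texttt{Train}$. Let $\rho_i$ be $\rho$ followed by the action $\pi_i(s)$.
   - (c) If this decision opens a block $B'$, set $(\sigma_i',Y_i')\gets\texttt{Guide}(B',\rho_i)$. Otherwise let both be empty.
   - (d) Set $(\sigma_i'',Y_i'')\gets\texttt{Guide}(B\text{ without its first decision},\ \rho_i\text{ followed by }\sigma_i')$.
   - (e) *Alternative $i$* plays $\pi_i(s)$, then $\sigma_i'$, then $\sigma_i''$. It *accepts* $x$ if no member of $Y_i'\cup Y_i''$ objects to $x$ extended by $\pi_i(s)$.

   Return the controller that runs the first accepting alternative (alternative 1 if none accepts), and the vetoes $\{\pi_1,\dots,\pi_R\}$.

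---

The learner calls $\texttt{Guide}$ on the outermost block. Sampled episodes are completed arbitrarily after the point at which $\rho$ stops.

**Theoretical Analysis.** The width of the hierarchy determines the exponent of the label cost.

**Theorem 3.** *Let $\Lambda=C\big(dR+d\log(dH|\mathcal A|)+\log(1/\delta)\big)$ for a sufficiently large universal constant $C$. On a task of width $h$, with probability at least $1-\delta$, Algorithm 2 returns a controller with failure probability at most $\varepsilon$, at label cost*
$$O\big(H\Lambda R^{h+1}\big).$$
*It runs $O(H^2\Lambda R^{2h}/\varepsilon)$ episodes.*

**Theorem 4.** *Fix $H_{\rm hi}$ and $H_{\rm lo}$. Let $\varepsilon$ be sufficiently small, $d\ge L$ and $T\ge1$. Consider learners that run at most $T$ episodes and reach failure probability $\varepsilon$ with probability greater than $1/2$. Over two-level tasks with $d$-parameter linear policies and $O(LT)$ actions, the worst-case label cost is*

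*(a) $\Omega\big(d\,(L/\log L)^{H_{\rm hi}+H_{\rm lo}-1}\big)$ for every learner;*

*(b) $\Omega\big(d\,(L/\log L)^{H_{\rm hi}H_{\rm lo}-1}\big)$ for every learner that uses only the outermost inspection.*

*The constants depend only on $H_{\rm hi}$ and $H_{\rm lo}$.*

To compare these bounds, fix the horizons and $\delta$, and let $d$ and $T$ be at most polynomial in $1/\varepsilon$. The optimal hierarchical cost is $d\,L^{e}$, with
$$H_{\rm hi}+H_{\rm lo}-1-o(1)\ \le\ e\ \le\ H_{\rm hi}+H_{\rm lo}+2+o(1).$$
Every flat learner has $e\ge H_{\rm hi}H_{\rm lo}-1-o(1)$. With five subgoals of five steps each, the costs are $O(dL^{12})$ and at least $dL^{24-o(1)}$. The advantage of hierarchy thus grows without bound as higher reliability is demanded, even on a task of fixed length.

This gain requires cheap subgoal inspections. Algorithm 2 uses them for monitoring, whereas the hg-DAgger algorithm of Le et al. calls them only after the whole task fails.

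## 6 Hard Instances

**Task Overview.** Fix integers $b\ge2$ and $r,n,N\ge1$. There are $n$ complete $b$-ary trees of depth $r$, and an episode starts at the root of a uniformly random one. We describe a single tree.

Number the children of each node $0,\dots,b-1$. Number the leaves $0,\dots,M$ from left to right, where $M=b^r-1$, and let $\alpha(v)$ be the first leaf under node $v$.

An internal node $v$ of height $\ell$ has *gates* $(v,j)$ for $j=1,\dots,b-1$. Gate $(v,j)$ leads to child $j$ and has the number $\alpha(v)+jb^{\ell-1}$. The gates are thus numbered $1,\dots,M$, and gate $i$ separates leaves $i-1$ and $i$.

Gate $i$ at height $\ell$ has a secret consisting of a *cell* $c_i\in\mathbb Z_{m_\ell}$ and a *key* $\kappa_i\in[N]$, where
$$m_\ell=2(b-1)b^\ell .$$

- **States.** On arrival at $v$, a uniform vector $u\in\mathbb Z_{m_\ell}^{b-1}$ is drawn. Gate $(v,j)$ is *lit* if $u_j$ equals its cell. The state shows the tree, the node, the vectors drawn so far, and the secrets of gates $1,\dots,\alpha(v)$.
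- **Actions.** Action $0$ moves to child $0$. Action $(j,\kappa)$ moves to child $j$ if $\kappa$ is the key of $(v,j)$. Otherwise it leads to an absorbing dead state, and the episode fails.
- **Inspection.** An episode ending at leaf $i$ fails exactly when $i<M$ and gate $i+1$ was lit. That gate belongs to an ancestor of the leaf.
- **Expert.** The expert takes the highest lit gate of the current node, with its key. If no gate is lit, it plays $0$.

When the expert moves to child $j-1$, gate $(v,j)$ is not lit. So the expert always passes.

We pad episodes with *idle* decisions when needed. These have no effect and show nothing new. At idle and dead states the expert plays $0$.

**Why the Task Is Hard.** Ignoring gate $i+1$ is penalized only at leaf $i$, and reaching that leaf requires key $i$. Inspection therefore exposes the gates one at a time. A label can reveal a later gate by luck, but $m_\ell$ is large enough to make this unprofitable. The policy class stays small because each state displays the secrets of all earlier nodes of the same height, so the same parameters can be reused.

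**Proposition 5.** *Let $N=4(T+2)$ and $\lambda=\prod_{\ell=1}^r m_\ell^{-(b-1)}$.*

*(i) There is a feature map of dimension at most $3nr(b-1)$, independent of the secrets, under which the expert is always linear.*

*(ii) Suppose a learner runs at most $T$ episodes and requests at most $n(b^r-1)/16$ labels at tree nodes. Then for some choice of secrets, with probability at least $1/2$, its output has failure probability greater than $\lambda/4$.*

## 7 Conclusion

Inspection reduces the label cost of imitation from $d/\varepsilon$ to $d\,2^{\sqrt{2\log(1/\varepsilon)}}$, up to logarithmic factors, and no further in the worst case. For short horizons the cost is a power of $\log(1/\varepsilon)$, with exponent governed by the number of decisions awaiting inspection. A hierarchy helps by keeping this number small.

Our lower bounds use weights of high precision. This is unavoidable, since halving has label cost $\log|\Pi|$ on a finite class. It remains open whether learners that access a small finite class only through $\texttt{Train}$ face the same barrier. Theorem 2 also needs $d$ to be at least of order $\sqrt{\log(1/\varepsilon)}$, and we do not know the optimal rate for constant $d$.

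## A Proofs

In A.1–A.3, $\mathbb P$ refers to a fresh episode, with all learned objects held fixed. A policy *errs* on an episode if it differs from $\pi^\star$ at one of the states $s_1,\dots,s_H$.

### A.1 Sampling

We use two standard facts.

- The class $\Pi$ induces at most $m^d|\mathcal A|^{2d}$ labelings of any $m$ states (Natarajan, 1989; Shalev-Shwartz and Ben-David, 2014, Lemma 29.4).
- Suppose a family of sets induces at most $\Gamma$ subsets of any $2K$ points, and $K\ge8/\eta$. The probability that $K$ independent samples miss some member of mass greater than $\eta$ is at most $2\Gamma\,2^{-\eta K/2}$ (Blumer et al., 1989).

**Lemma 6.** *Let $\eta,\delta'\le1/2$ and $\Lambda\ge C_0\big(d\log(dH|\mathcal A|/\eta)+\log(1/\delta')\big)$, for a universal constant $C_0$. With probability at least $1-\delta'$, a call to $\texttt{Sample}(E,\eta)$ has both of the following properties.*

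1. *Every $\pi\in\Pi$ consistent with its labels satisfies $\mathbb P(E\text{ and }\pi\text{ errs})\le\eta$.*
2. *It labels at most $4\Lambda(\mathbb P(E)/\eta+1)$ episodes.*

*Proof.* Let $K=\lceil\Lambda/\eta\rceil\le2\Lambda/\eta$. Apply the two facts to the events $\{E\text{ and }\pi\text{ errs}\}$. A consistent policy's event is missed by the sample, so property 1 fails with probability at most
$$2\big(4\Lambda H|\mathcal A|^2/\eta\big)^d\,2^{-\Lambda/2}.$$
Since $d\log\Lambda\le\Lambda/4+d\log(4d)$, this is at most $\delta'/2$ for large $C_0$.

The number of labeled episodes is binomial with mean at most $\mu=K(\mathbb P(E)+\eta)$, and $\mu\ge\Lambda$. By the Chernoff bound, it exceeds $2\mu$ with probability at most $e^{-\Lambda/3}\le\delta'/2$. ∎

Each algorithm makes a fixed number of calls to $\texttt{Sample}$. We apply Lemma 6 to each call conditionally on the past and take a union bound. Property 1 then holds for *every policy trained after that call*, including those trained in deeper recursive calls.

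### A.2 Proof of Theorem 1

**Parameters.** Minimality of $r$ gives $r\le\sqrt{2L}+1$ and $\varepsilon_r\ge2^{-r}\varepsilon$. A call at level $j$ makes one call at each of the levels $0,\dots,j-1$. Hence there are $2^{r-1-j}$ calls at level $j<r$, and $2^r$ calls in all. Each of $\texttt{Sample}$ and $\texttt{Train}$ is called fewer than $2^{r+1}$ times.

The call in step 3(d) has bound $W'=2^{-i-1}W$, and so
$$\varepsilon_{i-1}W'=\varepsilon_iW/2\ge\varepsilon_jW/2. \tag{1}$$
The recursion has depth at most $r$, so every call has $\varepsilon_jW\ge2^{-r}\varepsilon_r$. Every accuracy passed to $\texttt{Sample}$ is therefore at least $4^{-r}\varepsilon/(2r+2)$. This gives the bound on the number of episodes. It also shows that, with the stated $\Lambda$, the conclusions of Lemma 6 hold for all calls with probability at least $1-\delta$. Assume from now on that they do.

**Claim.** *Suppose $\rho$ hands over with probability at most $W$, and $\texttt{Rescue}(j,\rho,W)$ returns $(\sigma,Y)$. Then, under $\rho$ followed by $\sigma$,*
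$$\mathbb P(\rho\text{ hands over, no member of }Y\text{ objects there, and the episode fails})\le\varepsilon_jW.$$

We use induction on $j$. Within a call, we show by induction on $i$ that
$$\mathbb P(E_i)\le\varepsilon_{i-1}W,\qquad i=1,\dots,j+1, \tag{2}$$
where $E_{j+1}$ is defined as in step 3(a) and is the event in the claim. The case $i=1$ holds because $\varepsilon_0=1$. Now consider iteration $i$.

*The recursive call has a valid bound.* Consider an episode in which $\rho$ hands over to the expert and none of $\pi_0,\dots,\pi_i$ errs. Along this episode, $\sigma_0$ takes the expert's actions. So does each $\sigma_k$ with $k<i$, because $\sigma_k$ departs from $\sigma_{k-1}$ only once $\pi_k$ disagrees with $\sigma_{k-1}$. With the same environment randomness, $\rho_i$ therefore reproduces the episode and never hands over. By step 2,
$$\mathbb P(\rho_i\text{ hands over})\le(i+1)\frac{2^{-j}W}{2j+2}\le2^{-i-1}W=W'.$$

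*Episodes with a switch.* The switch in step 3(e) occurs exactly when $\rho_i$ hands over and no member of $Y'$ objects. By the claim at level $i-1$ and by (1), the probability of switching and then failing is at most $\varepsilon_{i-1}W'=\varepsilon_iW/2$.

*Episodes without a switch.* An episode in $E_{i+1}$ without this switch is also an episode of $\rho$ followed by $\sigma_{i-1}$, with the same probability, and it lies in $E_i$. We show that some member of $\{\pi_i\}\cup Y'$ errs on it.

Suppose none does. The episode fails, so by Assumption 1 there is a first time $t$ with $a_t\ne\pi^\star(s_t)$. Since $\pi_i$ does not object when $\rho$ hands over, $t$ is not before that handover. Hence $\rho_i$ would hand over exactly at time $t$. All earlier actions agree with $\pi^\star$, so no member of $Y'$ objects there. The switch would then occur, a contradiction.

The set $\{\pi_i\}\cup Y'$ has at most $i$ members, all trained after the sample in step 3(b). These episodes therefore have total probability at most $i\cdot\varepsilon_iW/(2i)=\varepsilon_iW/2$.

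Adding the two cases gives $\mathbb P(E_{i+1})\le\varepsilon_iW$. This proves (2) and the claim.

**Accuracy and cost.** In the top call, no action precedes the handover, so no policy objects. The failure probability is thus at most $\varepsilon_r\le\varepsilon$.

In a call at level $j$, the ratio $\mathbb P(E)/\eta$ is at most $(2j+2)2^j$ in step 2. By (2), it is at most $2i\,2^i$ in step 3(b). The call therefore labels $O(\Lambda(j+1)2^j)$ episodes, excluding its recursive calls. Summing over all calls gives $O(\Lambda r^22^r)=O(\Lambda L\,2^{\sqrt{2L}})$. ∎

### A.3 Proof of Theorem 3

**Parameters.** Each call to $\texttt{Guide}$ starts at a decision or at an inspection. A position with $k$ pending decisions is the start of exactly $R^k$ calls, one for each choice of the loop indices at those decisions.

There are $H$ decisions, each with at most $h-1$ earlier decisions pending. There are at most $H$ inspections, each with at most $h$ decisions pending. Hence at most $HR^{h-1}$ calls execute step 2 and at most $HR^h$ execute step 1.

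The number of calls to $\texttt{Sample}$ is at most $2HR^{h+1}\le R2^R$, and each has accuracy at least $2^{-R}/(2R+1)$. With the stated $\Lambda$, the conclusions of Lemma 6 hold for all of them with probability at least $1-\delta$. Assume that they do.

**Each round halves the bound on the remainder.** We show that in every call,
$$\mathbb P(E_{i+1})\le2^{-i},\qquad i=0,\dots,R. \tag{3}$$
The case $i=0$ is trivial. For $i\ge1$, note that $E_{i+1}\subseteq E_i$.

In step 1, Assumption 1 implies that $\pi^\star$ objects on $E_i$. On $E_{i+1}$ the policy $\pi_i$ does not object, so it errs. Lemma 6 gives (3).

In step 2, take an episode in $E_i$ on which no member of $\{\pi_i\}\cup Y_i'\cup Y_i''$ errs. If $\pi^\star$ objects to $x$, then so does $\pi_i$. Otherwise, since $\pi_i(s)=\pi^\star(s)$, no member of $Y_i'\cup Y_i''$ objects to the extended history, and alternative $i$ accepts. In both cases the episode is outside $E_{i+1}$. At most $2R+1$ policies are involved, all trained after the sample in step 2(b). This gives (3).

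**Accuracy.** Let a call return $(\sigma,Y)$. Under $\rho$ followed by $\sigma$, define its *bad event* by three conditions:

- all inspections before the call's starting point pass;
- no member of $Y$ objects at that point;
- some inspection from that point through the end of the call's block fails.

We claim that the bad event has probability at most $2^{-R}$ times the number of calls in the call's recursion tree.

For step 1, the bad event is $E_{R+1}$, and (3) applies.

For step 2, the part of the bad event in which no alternative accepts lies in $E_{R+1}$. Suppose instead that alternative $i$ accepts and is used. The same decisions are pending at the starts of the calls in steps 2(c) and 2(d), namely those pending in $x$ and the new one. Acceptance therefore means that neither call's vetoes object at its start.

If the first failed inspection belongs to $B'$ or to a block inside it, the bad event of the call in step 2(c) occurs. Otherwise, the bad event of the call in step 2(d) occurs. Summing over $i$ proves the claim by induction.

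In the top call, nothing is pending and there are no earlier inspections. The failure probability is thus at most $2HR^h2^{-R}\le\varepsilon$.

**Cost.** By (3) and Lemma 6, a call labels $O(\Lambda R)$ episodes in step 1 or $O(\Lambda R^2)$ in step 2, excluding its recursive calls. The total is $O(H\Lambda R^{h+1})$.

The corresponding numbers of episodes run are $O(\Lambda2^R)$ and $O(\Lambda R2^R)$, for a total of $O(H\Lambda R^h2^R)$. Minimality of $R$ gives $2^R\le4HR^h/\varepsilon$, which completes the proof. ∎

### A.4 Proof of Proposition 5

**Part (i).** Fix a tree, a height $\ell$ and an index $j$. List the nodes of height $\ell$ from left to right as $v_1,v_2,\dots$. Identify cell–key pairs with the integers $0,\dots,Z-1$, where $Z=m_\ell N$. Let $z_p$ be the secret of gate $(v_p,j)$, and put
$$\theta=\sum_p z_p(4Z)^{-p}.$$

A state at $v_p$ displays $z_1,\dots,z_{p-1}$, because those gates have numbers below $\alpha(v_p)$. For the action $(j,\kappa)$, let $z$ be the integer representing $(u_j,\kappa)$, and define
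$$y=(4Z)^p\Big(\theta-\sum_{q<p}z_q(4Z)^{-q}\Big)-z.$$
Then $y=z_p-z+t$ for some $0\le t<1/4$. Give this action the score $2^j(1/4-y^2)$, and give action $0$ the score $0$.

If the gate is lit and the key is right, then $z=z_p$, and the score lies in $2^j\cdot[3/16,1/4]$. Otherwise $|y|\ge3/4$, and the score is negative. Since $2\cdot3/16>1/4$, the expert's action is the unique maximizer.

The quantity $y$ is affine in $\theta$, with coefficients determined by the state and action. The score is therefore linear in $(1,\theta,\theta^2)$. Using three coordinates for each choice of tree, height and index gives dimension $3nr(b-1)$. At idle and dead states, set all features to zero and break ties in favor of action $0$.

**Part (ii).** Draw all cells and keys independently and uniformly.

*An ideal game.* For each tree, maintain a *frontier* $F$, initially $0$. The ideal game differs from the real one only in that an attempt at a gate numbered above $F$ always leads to the dead state.

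When a label is requested at a node $v$, let $I$ be the number of the highest lit gate of $v$ in that state, or $0$ if there is none. Give the true label and update
$$F\gets\min\{M,\max\{F+1,I\}\}.$$

The *transcript* consists of the learner's randomness and observations, the frontiers, the secrets of all gates up to each frontier $F$, and the cells $c_{F+1}$.

In the ideal game, every visited node has $\alpha(v)\le F$, and every visited leaf has number at most $F$. States, transitions and verdicts thus depend only on secrets already in the transcript.

A label reveals that gate $I$, if there is one, is lit and that the higher gates of $v$ are not. This is a conjunction of conditions on individual cells. By induction, given the transcript:

- the unrevealed cells and keys are independent;
- each unrevealed key is uniform;
- each unrevealed cell is uniform on the values not excluded by earlier labels at its node, and each such label excludes at most one value.

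*The frontier moves slowly.* Consider a label request at a node $v$ of height $\ell$. If $v$ has no gate above $F+1$, the frontier moves by at most one.

Otherwise, $F<\alpha(v)+b^\ell$ and $F<M$. Each earlier request at $v$ raised the frontier from a value of at least $\alpha(v)$. There were therefore fewer than $b^\ell\le m_\ell/2$ such requests. It follows that, given the transcript,
$$\Pr(I>F+1)\le\frac{b-1}{m_\ell/2}=b^{-\ell}.$$
The frontier moves by less than $b^\ell$ in any case, so its expected increase is at most $2$.

The expected sum of the final frontiers is thus at most $2\cdot nM/16$. Call a tree *unsolved* if its final frontier is below $M$. By Markov's inequality, with probability at least $3/4$, more than half of the trees are unsolved.

*Unsolved trees cause failures.* Run the ideal game's output in the real environment, on an unsolved tree. Generate the vector at height $\ell$ by adding an independent uniform offset to the cells of the current node. With probability $\lambda$, all $r$ offsets vanish, and every gate of every visited node is lit. In that event the episode passes only if it reaches leaf $M$, which requires playing $\kappa_M$.

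Let $X$ be the probability of passing, given that the offsets vanish. No state or transition before the last move depends on $\kappa_M$. This key is uniform given the transcript and the other secrets. Hence $\mathbb E[X\mid\text{transcript}]\le1/N$.

By Markov's inequality, the average of $X$ over unsolved trees is at least $1/2$ with probability at most $2/N$. So with probability at least $3/4-2/N$, the output has failure probability greater than $\frac12\cdot\lambda\cdot\frac12=\lambda/4$.

*Return to the real game.* Couple the two games using the same secrets and randomness. They agree until the learner plays the correct key of a gate above the frontier. An ideal episode contains at most one attempt at such a gate, and the key is correct with conditional probability $1/N$. The games therefore differ with probability at most $T/N$.

In the real game, the failure probability thus exceeds $\lambda/4$ with probability at least $3/4-(T+2)/N=1/2$. Some fixed choice of secrets attains this bound. ∎

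### A.5 Proofs of Theorems 2 and 4

Suppose $d\ge3r(b-1)$, and take $n=\lfloor d/(3r(b-1))\rfloor\ge d/(6r(b-1))$. An episode visits at most $r$ internal nodes, and labels elsewhere carry no information. By Proposition 5, whenever $\lambda/4\ge\varepsilon$, a label cost of at most
$$\frac{d\,(b^r-1)}{96\,r^2(b-1)} \tag{4}$$
is insufficient.

*Proof of Theorem 2.* Take $b=2$ and $r=\lfloor\sqrt{2L}\rfloor-2\ge1$, and pad the episode to length $H$. There are $N+1=4T+9$ actions. Here $m_\ell=2^{\ell+1}$, so
$$\log(4/\lambda)=\frac{r(r+3)}2+2\le\frac{(r+2)^2}2\le L.$$
We have $2^r-1\ge2^{\sqrt{2L}-4}$ and $r^2\le2L$. Therefore (4) is at least $d\,2^{\sqrt{2L}}/(3072L)$. ∎

*Proof of Theorem 4.* For fixed $r$,
$$\log(4/\lambda)\le2+br\big(1+(r+1)\log b\big).$$
Take $b=\lfloor cL/\log L\rfloor$ for a sufficiently small $c=c(r)>0$. For small $\varepsilon$, we then have $b\ge2$, $\lambda/4\ge\varepsilon$ and $3r(b-1)\le L\le d$. There are $O(LT)$ actions, and (4) is $\Omega\big(d(L/\log L)^{r-1}\big)$. It remains to embed the trees in two-level tasks.

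(a) Take $r=H_{\rm hi}+H_{\rm lo}$. The subgoal choices make the first $H_{\rm hi}$ moves in the tree, and the actions of the last subtask make the remaining $H_{\rm lo}$ moves. The earlier subtasks are idle and always pass. The last subtask and the whole task both receive the verdict of the tree.

At the last subtask's inspection, all $r$ moves are pending, so it passes when they agree with the expert. The outermost inspection passes whenever that one does. Thus Assumption 1 holds. The inner inspections reveal nothing beyond the outermost one, so (4) applies to every learner.

(b) Take $r=H_{\rm hi}H_{\rm lo}$. The subgoal choices are idle, and the primitive actions make the moves in the tree. A subtask passes exactly when all its actions agree with the expert, and the whole task receives the verdict of the tree. Assumption 1 holds because the expert always passes. A learner that ignores the inner inspections faces the task of Section 6, so (4) applies. ∎
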